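# The Complexity of Generalized Variational Inequality with a Support Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for generalized variational inequality often access a multi-valued mapping either by projecting onto its values or by maximizing linear functions over them. We determine the dimension-free complexity of the second kind of access. Let the mapping be Lipschitz in the Hausdorff metric with modulus $L$ and pseudomonotone with respect to the solution set, with compact convex values bounded in norm by $M$. Let the initial point lie within distance $D$ of a solution. For $\varepsilon\le10^{-6}\min\{M,LD\}$, the worst-case number of linear maximizations needed to reach residual $\varepsilon$ is, up to absolute constants,

$$(LD/\varepsilon)^2\min\{(M/\varepsilon)^{2/3},(LD/\varepsilon)^2\}.$$

The lower bound holds for all randomized methods in sufficiently high dimension, and deterministic methods attain it. For fixed $L,M,D$ the exact order is thus $\varepsilon^{-8/3}$, whereas $O(\varepsilon^{-2})$ projections onto the values suffice. The hard problems also satisfy the error bound assumed by Fang and He.

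**Key words:** *generalized variational inequality, multi-valued mapping, support oracle, lower complexity bound, error bound*

**Mathematics Subject Classification:** *47H04, 49J40, 90C60*

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of $C$. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with

$$\langle\xi,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

An algorithm for (1.1) must extract information from the sets $F(x)$; see [2, 3, 6, 7]. The double projection algorithm of [6] computes a supremum over a value of $F$. The linesearch of [3] asks whether some element of a value satisfies a linear inequality, which is again a question about a supremum. Fang and He [7] regarded the supremum as expensive and designed an extragradient method that avoids it by projecting the current element onto the next value. Under Lipschitz continuity and an error bound, they proved that the $i$th iterate is within $O(i^{-1/2})$ of the solution set [7, Theorem 3.3].

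We ask whether this change of operation affects what an algorithm can achieve. It does: even when every supremum has unit cost, suprema are less informative than projections, and we compute the exact order of the number needed.

Write $S$ for the solution set and $H$ for the Hausdorff metric. As in [7], we suppose that $S\ne\emptyset$ and that $F$ is pseudomonotone with respect to $S$:

$$\langle\zeta,y-x^*\rangle\ge0,\quad\forall\,y\in C,\ \zeta\in F(y),\ x^*\in S.\tag{1.2}$$

Let $\mathcal P(L,M,D)$ be the class of such problems, in all dimensions and with a given initial point $x_0\in C$, for which

$$H(F(x),F(y))\le L\|x-y\|,\qquad\|\xi\|\le M,\qquad\operatorname{dist}(x_0,S)\le D\tag{1.3}$$

whenever $x,y\in C$ and $\xi\in F(x)$. We call $x\in C$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,F(x)+N_C(x))\le\varepsilon$, where $N_C$ is the normal cone. Put

$$\kappa:=LD/\varepsilon,\qquad\omega:=M/\varepsilon .$$

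A *support call* takes $x\in C$ and $v\neq0$ and returns a maximizer of $\langle v,\cdot\rangle$ over $F(x)$. A *projection call* takes $x\in C$ and any $v$ and returns the point of $F(x)$ nearest to $v$. The set $C$ and the parameters are known, and only calls are counted.

Theorems 4.1 and 4.2 show that, for $\kappa,\omega\ge10^6$, finding an $\varepsilon$-solution on $\mathcal P(L,M,D)$ takes

$$\Theta\big(\kappa^2\min\{\omega^{2/3},\kappa^2\}\big)\tag{1.4}$$

support calls, while $O(\kappa^2)$ projection calls are enough. Theorem 4.3 transfers these bounds to problems with a global error bound. Proposition 4.5 shows that the gap is caused by the constraint, since $O(\kappa^2)$ support calls suffice when $C=\mathbb R^n$. Our hard problems have high dimension. They satisfy (1.2), but we do not claim that they are pseudomonotone in the sense of Karamardian.

Let us relate this to earlier work. For single-valued mappings, the bound $O(\kappa^2)$ under (1.2) is known [5], as is linear convergence under an error bound [16]. Our estimates for projection calls extend these facts and serve as a benchmark. The ellipsoid method of [1] treats single-valued mappings at a cost that depends on the dimension. The lower bound of [8] concerns gradients satisfying a strong form of (1.2), with one vector returned at each point. In [11], linear maximization gives access to the feasible set rather than to the values of $F$. We know of no earlier result giving either half of the order $\varepsilon^{-8/3}$.

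Several of our tools are borrowed. The algorithms use dual averaging [13] with a prediction step [14]. Our choice of direction is the generalized power method [10], applied here to a moving set. The lower bound reveals hidden coordinates one at a time, as in [4, 12]. It also uses a map whose approximate fixed points lie at the end of a long path, an idea of Hirsch, Papadimitriou and Vavasis [9] that Rubinstein [15] carried out in the Euclidean norm. The main new ingredient is a family of convex values whose informative elements are not exposed in any direction that a method is likely to find.

Section 2 gives the algorithms and their basic estimates. Section 3 constructs the hard problems, and Section 4 proves the main results.

## 2 Algorithms

Let $\Pi_A$ be the projector onto a closed convex set $A$, and let

$$r_\mu(x,\xi):=x-\Pi_C(x-\mu\xi),\qquad\mu>0,$$

be the residual of [7]. If $u\in N_C(x)$, then $x=\Pi_C(x+\mu u)$, so $\|r_\mu(x,\xi)\|\le\mu\|\xi+u\|$. Hence at an $\varepsilon$-solution $x$ there is $\xi\in F(x)$ with

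$$\|r_\mu(x,\xi)\|\le\mu\varepsilon,\quad\forall\,\mu>0.\tag{2.1}$$

Every $\xi\in F(y)$ is within $L\|y-z\|$ of $F(z)$. Thus (1.2) gives

$$\langle\xi,x^*-z\rangle\le L\|y-z\|\,\|z-x^*\|,\quad\forall\,y,z\in C,\ \xi\in F(y),\ x^*\in S.\tag{2.2}$$

Given $\xi\in F(y)$ and a new point $y'\in C$, we choose $\xi'\in F(y')$ by one of two rules, each costing one call. The *projection rule* is $\xi'=\Pi_{F(y')}(\xi)$, as in [7]. The *support rule* takes for $\xi'$ any maximizer of $\langle\xi,\cdot\rangle$ over $F(y')$. If $\xi=0$, a call in any direction will do.

**Lemma 2.1.** *Under the support rule,*

$$\langle\xi,\xi'\rangle\ge\|\xi\|^2-L\|\xi\|\,\|y'-y\|.\tag{2.3}$$

*If $\|\xi\|\le M$, then*

$$\|\xi'-\xi\|^2\le\|\xi'\|^2-\|\xi\|^2+2LM\|y'-y\|.\tag{2.4}$$

*Proof.* Comparing $\xi'$ with an element of $F(y')$ within $L\|y'-y\|$ of $\xi$ gives (2.3). Expanding $\|\xi'-\xi\|^2$ then gives (2.4). □

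**Algorithm 2.2.** Fix one of the two rules and an integer $K\ge2$. Put $h=1/(KL)$ and $R=\varepsilon/(3L)$. Obtain some $\xi_0\in F(x_0)$ with one call, and set $i=0$.

*Step 1.* Put $y_0=x_i$ and $\zeta_0=\xi_i$. For $k=1,\dots,K$, compute

$$y_k=\Pi_C\Big(x_i-h\sum_{l=1}^{k-1}\zeta_l-h\zeta_{k-1}\Big)\tag{2.5}$$

and obtain $\zeta_k\in F(y_k)$ from $\zeta_{k-1}$ by the rule. Go to Step 2 at the first $k$ with $\|y_k-x_i\|>R$. If there is no such $k$, stop and return $y_K$.

*Step 2.* Put $y_{k+1}=\Pi_C(x_i-h\sum_{l=1}^k\zeta_l)$ and $x_{i+1}=(x_i+y_{k+1})/2$. Obtain $\xi_{i+1}\in F(x_{i+1})$ from $\zeta_k$ by the rule. Increase $i$ by one and return to Step 1.

When $M$ is very large, we use a variant.

**Algorithm 2.3.** Proceed as in Algorithm 2.2, but take all elements $\zeta_k\in F(y_k)$ and $\xi_i\in F(x_i)$ arbitrarily. Replace (2.5) by $y_k=\Pi_C(x_i-h\sum_{l=0}^{k-1}\zeta_l)$, and in Step 2 put $x_{i+1}=(x_i+y_k)/2$.

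If either algorithm executes Step 2 exactly $I$ times, it makes at most $(K+1)(I+1)$ calls. In the rest of this section the problem belongs to $\mathcal P(L,M,D)$.

**Proposition 2.4.** *A point returned by either algorithm is an $\varepsilon$-solution.*

*Proof.* We have $y_K=\Pi_C(x_i-\bar\zeta/L)$, where $\bar\zeta$ is a convex combination of $\zeta_0,\dots,\zeta_{K-1}$. Hence $L(x_i-y_K)-\bar\zeta\in N_C(y_K)$. All the points $y_j$ are within $2R$ of $y_K$, and $F(y_K)$ is convex, so $\operatorname{dist}(\bar\zeta,F(y_K))\le2LR$. Therefore $\operatorname{dist}(0,F(y_K)+N_C(y_K))\le3LR=\varepsilon$. □

In the next two lemmas $x^*\in S$, the index $k$ is the one at which Step 2 is entered, and $s_j:=\|y_j-y_{j-1}\|$ for $j\ge1$.

**Lemma 2.5.** *In Algorithm 2.2, put $s_0:=\|y_{k+1}-x_i\|$. Then $\sum_{j=0}^{k+1}s_j^2\ge R^2/2$ and*

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-\frac14\sum_{j=0}^{k+1}s_j^2+h^2\sum_{j=1}^k\|\zeta_j-\zeta_{j-1}\|^2.\tag{2.6}$$

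*Proof.* The first claim follows from $s_0+s_{k+1}\ge\|y_k-x_i\|>R$. Define

$$\Phi_j(z):=\tfrac12\|z-x_i\|^2+h\sum_{l=1}^j\langle\zeta_l,z-y_l\rangle .$$

For $1\le j\le k$, the point $y_j$ minimizes the $1$-strongly convex function $\Phi_{j-1}+h\langle\zeta_{j-1},\cdot-y_j\rangle$ over $C$. Thus

$$\begin{aligned}\Phi_j(y_{j+1})&\ge\Phi_{j-1}(y_j)+\tfrac12s_{j+1}^2+h\langle\zeta_j-\zeta_{j-1},y_{j+1}-y_j\rangle\\&\ge\Phi_{j-1}(y_j)+\tfrac14s_{j+1}^2-h^2\|\zeta_j-\zeta_{j-1}\|^2.\end{aligned}$$

Also $\Phi_0(y_1)=s_1^2/2$, and $y_{k+1}$ minimizes $\Phi_k$ over $C$. Using (1.2) and summing over $j$, we get

$$\tfrac12\|x_i-x^*\|^2\ge\Phi_k(x^*)\ge\tfrac12\|y_{k+1}-x^*\|^2+\frac14\sum_{j=1}^{k+1}s_j^2-h^2\sum_{j=1}^k\|\zeta_j-\zeta_{j-1}\|^2.$$

Combine this with the identity $\|x_{i+1}-x^*\|^2=\frac12\|x_i-x^*\|^2+\frac12\|y_{k+1}-x^*\|^2-\frac14s_0^2$. □

**Lemma 2.6.** *In Algorithm 2.3,*

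$$\|x_{i+1}-x^*\|^2\le\Big(1+\frac1{2(K-1)}\Big)\|x_i-x^*\|^2-\frac{R^2}4.$$

*Proof.* Put $d_j=\|y_j-x^*\|$ and

$$\Psi_j(z):=\tfrac12\|z-x_i\|^2+h\sum_{l=1}^j\langle\zeta_{l-1},z-y_l\rangle .$$

Since $y_j$ minimizes $\Psi_j$ over $C$ for each $j$, we have $\Psi_j(y_j)=\Psi_{j-1}(y_j)\ge\Psi_{j-1}(y_{j-1})+s_j^2/2$. Together with (2.2), this yields

$$\tfrac12d_j^2+\frac12\sum_{l=1}^js_l^2\le\Psi_j(x^*)\le\tfrac12d_0^2+\frac1K\sum_{l=1}^js_ld_l .$$

Hence $d_j^2\le d_0^2+K^{-2}\sum_{l=1}^jd_l^2$. Taking the maximum over $j\le k\le K$ gives $d_k^2\le d_0^2K/(K-1)$. The midpoint identity and $\|y_k-x_i\|>R$ finish the proof. □

## 3 Hard Problems

We begin with an explicit path map of the kind used in [9, 15]. Write $s_+=\max\{s,0\}$. For $u\in\mathbb R^N$, adopt the conventions $u_0=4$ and $u_j=0$ for $j>N$. Define $P:\mathbb R^N\to\mathbb R^N$ by

$$P_j(u):=\Big(\min\Big\{4,\ 8\big(1-\max_{i\ge j+2}u_i\big),\ \max\{2(u_{j-1}-2),\,4(u_j-1),\,20(u_{j+1}-1)\}\Big\}\Big)_+ .$$

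**Lemma 3.1.**

(i) *$\|P(u)\|\le7$ for all $u$, and $P$ is Lipschitz with modulus $49$.*

(ii) *If $u_j\le1/2$ for all $j>k$, then $P(u)=P(u_1,\dots,u_k,0,\dots,0)$, and $P_j(u)=0$ for $j>k+1$.*

(iii) *If $u_N\le1$, then $\|u-P(u)\|_\infty\ge1/2$.*

*Proof.* Let $\ell\ge0$ be the largest index with $u_\ell>1$. If $P_j(u)>0$, the second entry of the minimum forces $\ell\le j+1$, and the third forces $\ell\ge j-1$. So $P(u)$ has at most three nonzero entries, all in $[0,4]$. Each $P_j$ is $20$-Lipschitz, and $P(u)-P(u')$ has at most six nonzero entries. Since $4\sqrt3<7$ and $20\sqrt6<49$, (i) follows.

A coordinate $u_i\le1/2$ gives $8(1-u_i)\ge4$ and contributes only negative terms to the last maximum. Replacing it by zero therefore does not change $P$. As $\ell\le k$ under the hypothesis of (ii), this proves (ii).

For (iii), suppose that $|u_j-P_j(u)|<1/2$ for $1\le j\le N$. We have $\ell<N$, and $u_j<1/2$ for $j\ge\ell+2$. Thus the second entry of the minimum can be omitted from $P_j$ for $j\ge\ell$.

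If $u_\ell\ge2$, then $\ell=0$ or $P_\ell(u)=4$, so $u_\ell>7/2$. This gives $P_{\ell+1}(u)>3$ and $u_{\ell+1}>5/2$, contrary to the choice of $\ell$. Hence $1<u_\ell<2$ and $\ell\ge1$. It follows that $P_{\ell+1}(u)=0$ and $u_{\ell+1}<1/2$, so the second entry can be omitted for $j=\ell-1$ as well.

If $u_{\ell-1}\ge2$, the same argument gives $u_{\ell-1}>7/2$ and then $u_\ell>5/2$, which is false. Hence $u_{\ell-1}<2$ and $\ell\ge2$. Now $4(u_\ell-1)=P_\ell(u)>1/2$, so

$$P_{\ell-1}(u)\ge\min\{4,20(u_\ell-1)\}>5/2.$$

Then $u_{\ell-1}>2$, a contradiction. □

Fix $0<\rho\le1/100$ and an integer $N$ such that $\delta:=N^{-1/2}$ satisfies

$$50\rho^2\le\delta\le\rho.\tag{3.1}$$

Put $\lambda=\rho/\delta\ge1$ and

$$m=50\rho^2,\qquad W=\frac{4m}\delta=200\rho\lambda,\qquad U=\frac{W^2}{2\delta}=20000\rho\lambda^3,\qquad\nu=\frac{\rho^2}{40N^2}.$$

Let $q$ be an integer to be chosen later. Points are written $z=(x,w)\in\mathbb R^{N\times q}\times\mathbb R^{N\times q}$, and each factor is regarded as a subspace of the product. Let $B$ be the closed unit ball of the product. Define

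$$X:=\Big\{x\ge0:\sum_{l=1}^qx_{jl}\le\delta\ \text{ for }1\le j\le N\Big\},\qquad C:=X\times\{w:\|w\|\le1\}.$$

The initial point is $0$.

The mapping depends on a hidden word $a\in\{1,\dots,q\}^N$. Let $e_j$ and $f_j$ be the coordinate vectors with index $(j,a_j)$ in the first and second factor. Put

$$x^*=\delta\sum_{j=1}^Ne_j,\qquad z^*=(x^*,0),\qquad Q_k=\Big\{\sum_{i=1}^kp_ie_i:\ p_i\ge0,\ \sum_{i=1}^kp_i^2\le1\Big\},$$

with $Q_0=\{0\}$. For $z\in C$, set

$$t_j=1-\frac{\langle x,e_j\rangle}\delta\in[0,1],\qquad t=\frac1N\sum_{j=1}^Nt_j=\langle x^*,x^*-x\rangle,\qquad\theta=\min\{1,4t\},$$

$$\alpha_j=(1-4t_j)_+,\qquad\beta_j=\min\{1,(4t_j-1)_+\}.$$

Let $\hat w$ be the projection of $w/\rho$ onto the ball of radius $8$ about the origin, and let $u_j=\langle\hat w,f_j\rangle$ for $1\le j\le N$. Finally, define

$$G(z):=\rho\Big(\hat w-\theta\sum_{j=1}^NP_j(u)f_j\Big),\qquad\psi(z):=\big(\rho/2-\|G(z)\|\big)_+,$$

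$$A_j(x):=-We_j-m\alpha_jx^*-(U+2\delta\beta_j)Q_{j-1}+(N+1-j)\nu\beta_jB,$$

$$F_a(z):=G(z)+\psi(z)(x-x^*)+\operatorname{conv}\bigcup_{j=1}^NA_j(x).\tag{3.2}$$

**Remark 3.2.** The term $G$ keeps the residual of order $\rho$ while most of $a$ is unknown. It may violate (1.2) by an amount of order $\rho^2$, and the term $-We_j$ compensates because $W\delta\asymp\rho^2$. When $t_j$ is small, the compensation comes instead from $-m\alpha_jx^*$, which would disclose all of $a$. Such elements are screened by the curved part of a later set $A_{k+1}$, which is possible because $W^2\asymp U\delta$. These two relations give $N=\delta^{-2}\asymp U^{2/3}\rho^{-8/3}$.

**Lemma 3.3.** *The problem with mapping $F_a$ belongs to $\mathcal P(150,\,21000\rho\lambda^3,\,1)$, and $S=\{z^*\}$.*

*Proof.* The values are nonempty, compact and convex. Put $d=\|x-x^*\|$. The vectors $x$ and $x^*$ are nonnegative, with $\|x\|\le1=\|x^*\|$. So $t\le d\le\sqrt2$ and $\|z-z^*\|\le\sqrt3$. Every element of $F_a(z)$ has norm at most

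$$15\rho+\rho+W+m+U+2\delta+N\nu\le21000\rho\lambda^3.$$

The function $t$ is $1$-Lipschitz, so $G$ has modulus at most $1+49+28\rho\le51$. Hence $\psi(z)(x-x^*)$ has modulus at most $51\sqrt2+\rho/2\le73$. The functions $\alpha_j,\beta_j$ have modulus $4/\delta$, so each $A_j$ has Hausdorff modulus at most $4(m+2\delta+N\nu)/\delta\le13$. The convex hull of their union inherits this bound. The total is less than $150$.

Each $\xi\in F_a(z)$ has the form

$$\xi=G(z)+\psi(z)(x-x^*)-p+b,\qquad\langle p,x^*-x\rangle\ge mt,\qquad\|b\|\le\rho^2t/20,\tag{3.3}$$

where $p$ is a nonnegative combination of the $e_j$. It suffices to check this for elements $-p+b$ of a single $A_j$. Since $\langle e_i,x^*-x\rangle=\delta t_i\ge0$, we have

$$\langle p,x^*-x\rangle\ge4mt_j+m\alpha_jt\ge mt(4t_j+\alpha_j)\ge mt.$$

The bound on $b$ follows from $\beta_j\le2t_j\le2Nt$.

If $\|w\|\le8\rho$, then

$$\langle G(z),w\rangle\ge\|w\|^2-7\rho\theta\|w\|\ge-\tfrac{49}4\rho^2\theta^2\ge-49\rho^2t.$$

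If $\|w\|>8\rho$, then $\langle G(z),w\rangle\ge\rho\|w\|>0$. In both cases (3.3) gives

$$\langle\xi,z-z^*\rangle\ge(50-49-\sqrt3/20)\rho^2t,$$

which is positive when $t>0$. If $t=0$, then $x=x^*$, $\theta=0$ and $b=0$. In that case $\langle\xi,z-z^*\rangle=\rho\langle\hat w,w\rangle$, which is positive unless $w=0$.

Thus $\langle\xi,z-z^*\rangle>0$ for every $z\ne z^*$, and no such $z$ is a solution. At $z^*$, (3.3) reduces to $\xi=-p$ with $p\in N_C(z^*)$. So $S=\{z^*\}$ and (1.2) holds. □

**Lemma 3.4.** *Let $z\in C$, $\xi\in F_a(z)$ and $0<\mu\le1$, and put $g=\|r_\mu(z,\xi)\|/\mu$. Then*

$$g\ge\|G(z)\|-\rho^2t/20\qquad\text{and}\qquad\|z-z^*\|\le9g/\rho .$$

*Proof.* We use (3.3), and write subscripts $x,w$ for the two components of a vector. The point $w-\mu\xi_w$ lies in the unit ball. Indeed, its norm is at most $24\rho$ if $\|w\|\le8\rho$, and otherwise at most

$$\|w\|-8\mu\rho+\mu(7\rho+\rho^2/20)\le\|w\|.$$

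So the second component of $r=r_\mu(z,\xi)$ is $\mu\xi_w$, which gives the first inequality.

Next, $x^*=\Pi_X(x^*+\mu p)$. Nonexpansiveness of $\Pi_X$ gives $\|x-r_x-x^*\|\le(1-\mu\psi(z))d+\mu\|b\|$. Since $t\le d$, it follows that

$$g\ge(\psi(z)-\rho^2/20)\,d.$$

If $\|G(z)\|\ge\rho/4$, then $g\ge\rho/5$, and $\|z-z^*\|\le\sqrt3\le9g/\rho$.

Otherwise $\psi(z)>\rho/4$, so $d\le5g/\rho$. Moreover $\|\hat w\|<8$, so $w=\rho\hat w$ and

$$\|w\|\le\|G(z)\|+28\rho t\le g+29\rho d.$$

Hence $\|z-z^*\|\le g+1.29\,d\le9g/\rho$. □

We now bound what a support call discloses. Define $\eta>0$ by

$$\eta\big(2W+(U+2\delta)\sqrt N\big)=\nu/2.\tag{3.4}$$

Call a pair $(z,v)$ with $z\in C$ and $\|v\|=1$ *$k$-blind for $a$* if

$$\langle x,e_j\rangle\le\delta/2,\qquad\langle\hat w,f_j\rangle\le1/2,\qquad|\langle v,e_j\rangle|\le\eta,\qquad\forall\,j>k.$$

**Lemma 3.5.** *Let $0\le k\le N/2$, and let $(z,v)$ be $k$-blind for $a$.*

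(i) *We have $\|z-z^*\|>1/3$, and $\|r_\mu(z,\xi)\|>\mu\rho/3$ for all $\xi\in F_a(z)$ and $0<\mu\le1$.*

(ii) *Suppose that $(z,v)$ is also $k$-blind for a word $a'$ with the same first $k+1$ letters as $a$. Then $\langle v,\cdot\rangle$ has the same set of maximizers over $F_a(z)$ and over $F_{a'}(z)$.*

*Proof.* For $j>k$ we have $t_j\ge1/2$, so $\alpha_j=0$ and $\beta_j=1$. There are at least $N/2$ such indices. Hence $t\ge1/4$, $\theta=1$ and $\|x-x^*\|^2\ge1/8$. Lemma 3.1(iii) gives $\|G(z)\|\ge\rho/2$, and Lemma 3.4 now proves (i).

It also follows that $\psi(z)=0$. By Lemma 3.1(ii), $G(z)$ is determined by $z$ and $a_1,\dots,a_{k+1}$. It remains to treat the convex hull in (3.2). Put

$$\sigma_j=\max_{\zeta\in A_j(x)}\langle v,\zeta\rangle,\qquad\gamma=\max_{p\in Q_k}\langle v,-p\rangle .$$

Then

$$\sigma_{k+1}\ge(U+2\delta)\gamma+(N-k)\nu-W\eta.$$

The component of $v$ in the span of $e_{k+1},\dots,e_N$ has norm at most $\eta\sqrt N$. So for $j\ge k+2$, (3.4) gives

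$$\sigma_j\le W\eta+(U+2\delta)(\gamma+\eta\sqrt N)+(N-k-1)\nu<\sigma_{k+1}.$$

Now let $j\le k$ and $\alpha_j>0$. Then $\beta_j=0$, and the elements of $A_j(x)$ are the vectors $-p$ with $p=We_j+Up'+m\alpha_jx^*$ and $p'\in Q_{j-1}$. Since $p'\perp e_j$,

$$\|p\|\le\sqrt{U^2+W^2}+m\le U+\frac{W^2}{2U}+m\le U+2\delta .$$

Thus the component of $p$ in the span of $e_1,\dots,e_k$ lies in $(U+2\delta)Q_k$. The remaining component has norm at most $m\le\delta$. By (3.4) again,

$$\sigma_j\le(U+2\delta)\gamma+m\eta\sqrt N<\sigma_{k+1}.$$

The maximizers over the whole convex hull are therefore exactly the maximizers over

$$\operatorname{conv}\bigcup\{A_j(x):\ j\le k+1,\ \alpha_j=0\}.$$

This set is determined by $x$ and $a_1,\dots,a_{k+1}$. The same reasoning applies to $a'$, which proves (ii). □

## 4 Main Results

**Theorem 4.1.** *Let $\kappa,\omega\ge1$. On $\mathcal P(L,M,D)$, an $\varepsilon$-solution can be found deterministically*

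(i) *with at most $580\kappa^2$ projection calls;*

(ii) *with at most $6400\,\kappa^2\min\{\omega^{2/3},\kappa^2\}$ support calls, whichever maximizers are returned.*

*Proof.* The set $S$ is closed, so we may fix $x^*\in S$ with $\|x_0-x^*\|\le D$. By Proposition 2.4, it suffices to bound the number $I$ of executions of Step 2.

(i) Use Algorithm 2.2 with the projection rule and $K=3$. Then $h\|\zeta_j-\zeta_{j-1}\|\le s_j/3$. By Lemma 2.5, each execution decreases $\|x_i-x^*\|^2$ by at least $R^2/16$. Thus $I\le144\kappa^2$, and $4(I+1)\le580\kappa^2$.

(ii) Suppose first that $\omega\le\kappa^3$. Use Algorithm 2.2 with the support rule and $K=\lceil20\omega^{2/3}\rceil$. Sum (2.4) along $\zeta_0,\dots,\zeta_k,\xi_{i+1}$. Since $\|x_{i+1}-y_k\|\le s_0+s_{k+1}$, we obtain

$$\sum_{j=1}^k\|\zeta_j-\zeta_{j-1}\|^2\le\|\xi_{i+1}\|^2-\|\xi_i\|^2+2LM\sum_{j=0}^{k+1}s_j .$$

Put

$$V_i:=\|x_i-x^*\|^2+h^2(M^2-\|\xi_i\|^2)\ge0.$$

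Lemma 2.5 and the inequality $2h^2LMs\le s^2/8+8h^4L^2M^2$ give

$$V_{i+1}-V_i\le-\frac18\sum_{j=0}^{k+1}s_j^2+8(K+2)h^4L^2M^2\le-\frac{R^2}{16}+\frac{16M^2}{K^3L^2}\le-\frac{R^2}{32}.$$

Consequently

$$I\le\frac{32V_0}{R^2}\le288\Big(\kappa^2+\frac{\omega^2}{K^2}\Big)\le288\kappa^2+\omega^{2/3}\le289\kappa^2.$$

The number of calls is at most $22\omega^{2/3}\cdot290\kappa^2$.

If $\omega>\kappa^3$, use Algorithm 2.3 with $K=1+\lceil36\kappa^2\rceil$, obtaining the elements by support calls in any direction. Then $D^2/(2(K-1))\le R^2/8$. By Lemma 2.6 and induction, $\|x_i-x^*\|\le D$ for all $i$, and each execution decreases the squared distance by at least $R^2/8$. Thus $I\le72\kappa^2$, and the number of calls is at most $39\kappa^2\cdot73\kappa^2$. □

The next theorem shows that part (ii) cannot be improved beyond its constant.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $L,M,D,\varepsilon>0$ satisfy $\kappa,\omega\ge10^6$. Consider any randomized method, defined in all dimensions, that makes at most*

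$$c_0\,\kappa^2\min\{\omega^{2/3},\kappa^2\}$$

*support calls and returns a feasible point $\bar z$. Then there is a problem in $\mathcal P(L,M,D)$, with compact $C$ and a unique solution, such that*

$$\operatorname{dist}(z,S)\le3\kappa\,\|r_{1/L}(z,\xi)\|,\quad\forall\,z\in C,\ \xi\in F(z),\tag{4.1}$$

*and such that, with probability at least $9/10$,*

$$\operatorname{dist}(\bar z,S)>D/3\quad\text{and}\quad\|r_\mu(\bar z,\xi)\|>\mu\varepsilon,\quad\forall\,\xi\in F(\bar z),\ 0<\mu\le1/L.\tag{4.2}$$

*In that event $\bar z$ is not an $\varepsilon$-solution. The conclusion holds even if each call returns the entire set of maximizers.*

*Proof.* Put

$$\rho=\frac{450}\kappa,\qquad\Lambda=\min\Big\{\frac{\omega^{1/3}}{40},\frac\kappa{22500}\Big\}\ge2,\qquad N=\lfloor\Lambda^2/\rho^2\rfloor .$$

Then $\rho\le1/100$ and $1\le\lambda=\rho\sqrt N\le\Lambda\le1/(50\rho)$, so (3.1) holds. For a sufficiently small absolute $c_0$, the number of calls is at most $T:=\lfloor N/2\rfloor$.

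Rescale the problems of Section 3 by taking the feasible set $DC$ and the mapping $Dz\mapsto(LD/150)F_a(z)$. Its values are bounded by $63000\lambda^3\varepsilon\le M$. By Lemma 3.3, the rescaled problem belongs to $\mathcal P(L,M,D)$. Its residual with parameter $\mu$ is $D$ times the original residual with parameter $\mu L/150$. Thus Lemma 3.4 gives (4.1), since $9\cdot150/\rho=3\kappa$. The conclusions of Lemma 3.5(i) become (4.2), since $LD\rho/450=\varepsilon$.

We may therefore work in the original scale, with each call returning all maximizers. Fix the random seed of the method and draw $a$ uniformly. Normalize all directions. Add idle calls so that there are exactly $T$, and regard the output, paired with a fixed unit vector, as call $T+1$.

Let $\mathcal E_k$ be the set of words for which the $j$th call is $(j-1)$-blind for every $j\le k$. Thus $\mathcal E_0$ contains all words. Let $k\le T$. By Lemma 3.5(ii) and induction on the calls, two words in $\mathcal E_k$ with the same first $k$ letters produce the same first $k$ answers. They therefore produce the same call $k+1$.

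Fix a prefix of length $k$ that occurs in $\mathcal E_k$, and let $(z,v)$ be this common call. In each row $j>k$:

- at most one entry of $x$ exceeds $\delta/2$;
- at most $256$ entries of $\hat w$ exceed $1/2$;
- at most $\eta^{-2}$ entries of $v_x$ exceed $\eta$ in absolute value.

Among all words with this prefix, the fraction for which $(z,v)$ is not $k$-blind is thus at most $N(257+\eta^{-2})/q$. Hence

$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le N(257+\eta^{-2})/q,\qquad0\le k\le T.$$

Neither $N$ nor $\eta$ depends on $q$. Choose $q\ge10(T+1)N(257+\eta^{-2})$. Then $\Pr(\mathcal E_{T+1})\ge9/10$ for every seed.

Averaging over the seed, we find one word for which the output is $T$-blind with probability at least $9/10$. Lemma 3.5(i) gives (4.2). By (2.1), such an output is not an $\varepsilon$-solution. □

Theorems 4.1 and 4.2 prove (1.4). We turn to the setting of [7, Theorem 3.3], where the estimate for reaching distance $\tau$ from $S$ is $O(\tau^{-2})$ iterations. We use the global form of that error bound, with $\mu=1/L$:

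$$\operatorname{dist}(x,S)\le c\,\|r_{1/L}(x,\xi)\|,\quad\forall\,x\in C,\ \xi\in F(x).\tag{4.3}$$

Since $\|r_{1/L}(x,\xi)\|\le M/L$, every feasible point is then within $cM/L$ of $S$.

**Theorem 4.3.** *Let $c\ge1$, $\tau>0$ and $\Gamma:=cM/(L\tau)\ge2$. Consider the task of finding a feasible point within distance $\tau$ of $S$, for the problems in $\mathcal P(L,M,cM/L)$ that satisfy* (4.3).

(i) *$O(c^2\log\Gamma)$ projection calls suffice.*

(ii) *$O(c^2\Gamma^{2/3})$ support calls suffice if $\Gamma\le c^3$, and $O\big(c^4(1+\log(\Gamma/c^3))\big)$ suffice if $\Gamma>c^3$.*

(iii) *If $c,\Gamma\ge10^7$, every randomized method with success probability at least $1/2$ on this class needs $\Omega\big(c^2\min\{\Gamma^{2/3},c^2\}\big)$ support calls in the worst case.*

*All implied constants are absolute.*

*Proof.* By (2.1) and (4.3), an $\varepsilon$-solution is within $c\varepsilon/L$ of $S$. For $s=1,\dots,\lceil\log_2\Gamma\rceil$, apply Theorem 4.1 with

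$$\varepsilon=2^{-s}M,\qquad D=2^{1-s}cM/L,$$

starting first from $x_0$ and then from the preceding output. At stage $s$ we have $\kappa=2c$ and $\omega=2^s$. The stage costs $O(c^2)$ projection calls or $O(c^2\min\{2^{2s/3},c^2\})$ support calls. Summation gives (i) and (ii).

For (iii), apply Theorem 4.2 with $D=3\tau$ and $\varepsilon=9L\tau/c$. Then $\kappa=c/3$ and $\omega=\Gamma/9$, and (4.1) is exactly (4.3). By (4.2), the output is farther than $\tau$ from $S$ with probability at least $9/10$. □

**Remark 4.4.** For $c\ge10^7$ and $10^7\le\Gamma\le c^3$, the support complexity under (4.3) is $\Theta(c^2\Gamma^{2/3})$. In this range it grows like a power of $1/\tau$, while the cost with projection calls is logarithmic. For $\Gamma>c^3$, our bounds (ii) and (iii) differ by the factor $1+\log(\Gamma/c^3)$.

Finally, we show that the constraint in Theorem 4.2 is essential. No bound $M$ is needed here.

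**Proposition 4.5.** *Let $C=\mathbb R^n$, let $F$ be Lipschitz with modulus $L$ and satisfy* (1.2), *and let $\operatorname{dist}(x_0,S)\le D$. Then $O(1+\kappa^2)$ support calls suffice to find an $\varepsilon$-solution.*

*Proof.* Fix $x^*\in S$ with $\|x_0-x^*\|\le D$, and put $h=1/(10L)$. Given $\xi_i\in F(x_i)$, let $y_i=x_i-h\xi_i$ and obtain $\zeta_i\in F(y_i)$ from $\xi_i$ by the support rule. Let $x_{i+1}=x_i-h\zeta_i$ and obtain $\xi_{i+1}\in F(x_{i+1})$ from $\zeta_i$ by the same rule.

By (1.2) and (2.3), $\langle\zeta_i,x_i-x^*\rangle\ge h\langle\zeta_i,\xi_i\rangle\ge0.9h\|\xi_i\|^2$. Therefore

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-1.8h^2\|\xi_i\|^2+h^2\|\zeta_i\|^2.$$

By (2.3) again, $\|\xi_{i+1}\|\ge\|\zeta_i\|-0.1\|\zeta_i-\xi_i\|\ge0.9\|\zeta_i\|-0.1\|\xi_i\|$. Hence

$$\|\zeta_i\|^2\le1.4\|\xi_{i+1}\|^2+0.2\|\xi_i\|^2.$$

So $V_i:=\|x_i-x^*\|^2-1.4h^2\|\xi_i\|^2$ satisfies $V_{i+1}\le V_i-0.2h^2\|\xi_i\|^2$.

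For $\xi\in F(x^*)$, take $y=x^*$ and $z=x^*-s\xi$ in (2.2). Dividing by $s$ and letting $s\downarrow0$ gives $\xi=0$. Thus $\|\xi_i\|\le L\|x_i-x^*\|$ and $V_i\ge0$. It follows that $\sum_i\|\xi_i\|^2\le500L^2D^2$, so $\|\xi_i\|\le\varepsilon$ for some $i\le500\kappa^2$. □
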